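# Beyond the First Withdrawal: Personalized Payments and the Exact Size of Cascades in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive mechanisms for Federated Unlearning (FU) are motivated by the fear that one removal request sets off a cascade of withdrawals. We determine how large such a cascade can be in the participation game of Shao et al. The answer is governed by the ratio $\kappa$ between the largest and smallest per-sample costs net of payments. When $\kappa=1$, the loss of participation is at most linear in the size of the request, however heterogeneous the data. When $\kappa>1$, an arbitrarily small request can destroy a constant fraction of participation in every equilibrium. We find the exact worst case for all request sizes. For vanishing requests and $\kappa\ge3.19$, the surviving fraction is $2/(\sqrt{4\kappa+9}-1)$. Certifying a better guarantee on a given instance is NP-hard for every fixed $\kappa>1$. The server's optimal payments can themselves create an almost total collapse. Finally, when costs are proportional to data size, indexing all prices to total participation restores the linear bound.

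## 1 Introduction

Federated Unlearning removes the influence of departing clients from a shared model, usually with help from the clients who remain. Shao et al. [1] model this help as a Stackelberg game. The server posts a price for each client. Each client then decides how much data to contribute, knowing that its contribution pulls the model toward its own distribution.

Their reason for paying clients is a feared chain reaction: a removal harms similar clients, these clients withdraw, and their withdrawal harms others. Their analysis, however, concerns a fixed set of clients. It does not compare equilibria before and after a removal. This leads to our first question:

***RQ1:*** *Can a small removal request cause a cascade in this game, and exactly how large can the cascade be?*

It can, but for a different reason. A cascade begins when a client with a high net cost *enters*. The entrant moves the model toward subsidized clients, who then have less reason to contribute. Their retreat increases the entrant's influence, which drives them out further. This loop requires unequal net costs. Under the cost model used in the experiments of [1], only personalized payments can make them unequal. Hence our second question:

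***RQ2:*** *Will an optimizing server avoid cascades, can it detect them, and can it prevent them?*

Our contributions are as follows:

- *We prove an exact cascade law.* It gives the smallest request that can reduce participation to any given level (Theorem 4.2), with a closed form for vanishing requests (Theorem 4.4). The matching instances have seven clients, and the loss occurs in every equilibrium.
- *We show that optimal payments can create the cascade.* In one family of instances, a tiny request is harmless without payments but removes almost all participation under optimal payments (Theorem 5.1).
- *We show that the law is also a computational threshold.* It is NP-hard to distinguish a request that can be absorbed with no loss from one that forces nearly the worst loss the law permits (Theorem 5.2).
- *We give a remedy.* Multiplying all prices by one observable factor yields a guarantee independent of $\kappa$ (Theorem 5.3).

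Proofs are in Appendices A–F.

## 2 Related Work & Preliminaries

### 2.1 Related Work

Shao et al. [1] derive the clients' best responses and study equilibrium uniqueness and payment optimization. The closest work on cascades in FU is by Ding et al. [2, 3]. There, revocations reinforce each other because they raise the unlearning workload of those who stay, and [2] illustrates cascaded revocation numerically. In federated learning, Hu et al. [4] use payments to cross tipping points caused by network effects, and Kim et al. [5] exclude domino exits under a contraction condition. The game of [1] has neither a workload externality nor a direct benefit from data volume. We know of no earlier bound on the size of its cascades.

That extreme agents are the ones who pay to influence a compromise goes back to Osborne, Rosenthal and Turner [6]; see also [7]. With equal net costs, our equilibrium conditions have the form of the optimality conditions of support vector data description [8]. The chain of thresholds in Theorem 5.1 follows an idea of Granovetter [9].

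Our reduction borrows three known ideas:

- locating equilibria along a parametric optimization path [10], a kind of path that can encode NP-hard problems [11];
- extracting binary digits with piecewise linear gates [12];
- simulating circuits by penalties with rapidly decreasing weights [13].

### 2.2 Preliminaries

We use the heterogeneity-aware utilities of [1]. Client $i$ has a weight $\alpha_i>0$, a kernel mean embedding $\mu_i$ in a Hilbert space, and a cost $c_i>0$. Given a price $p_i\ge0$, it chooses $x_i\in[0,1]$ to maximize

$$U_i=(p_i-c_i)x_i-\hat\lambda_q\|m-\mu_i\|^2,\qquad m=\frac{\sum_j\alpha_jx_j\mu_j}{\sum_j\alpha_jx_j}.\tag{1}$$

The aggregate $m$ is undefined at $x=0$, so both equilibria and deviations range over nonzero profiles. The server minimizes

$$\hat\lambda_v\|m-\mu_{\rm re}\|^2+\hat\lambda_s\|m-\mu_{\rm old}\|^2+\sum_ip_ix_i.\tag{2}$$

Here $\mu_{\rm re}$ is the full-participation aggregate of the present clients, and $\mu_{\rm old}$ is that of the federation before the previous removal. Costs are *proportional* if $c_i/\alpha_i$ is the same for all clients, as in the experiments of [1].

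## 3 System Model and Problem Formulation

### 3.1 Client Equilibrium

Define the *contribution*, *volume*, *loss* and *net cost* by

$$y_i=\alpha_ix_i,\qquad T=\sum_iy_i,\qquad d_i=\|\mu_i-m\|^2,\qquad k_i=\frac{c_i-p_i}{2\hat\lambda_q\alpha_i}.$$

The best responses of [1] then take a geometric form.

**Lemma 3.1 (Threshold Rule).** *A nonzero profile is an equilibrium if and only if, for every $i$,*

$$y_i>0\ \Rightarrow\ d_i\ge k_iT,\qquad\qquad y_i<\alpha_i\ \Rightarrow\ d_i\le k_iT.\tag{3}$$

*An equilibrium exists whenever the embeddings are not all equal.*

Thus a client is *saturated* ($y_i=\alpha_i$) when the aggregate is farther away than its radius $\sqrt{k_iT}$, and abstains when it is closer.

*Remark.* Scaling distances by $\theta$, and costs and prices by $\theta^2$, changes no one's preferences. Distinct points have linearly independent features under the Gaussian kernel, so their mixtures contain a scaled copy of any finite Euclidean configuration. Our Euclidean examples are therefore realized by kernel mean embeddings. Any net costs are realized by proportional costs and nonnegative prices.

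### 3.2 Removal Requests

A federation $\mathcal O$ is at an equilibrium $y$. A set $\mathcal R$ asks to be forgotten. The remaining clients $\mathcal N$ move to an equilibrium $y'$ at the same prices. Primes denote quantities after the request, and weights are not renormalized. The *retention* is $s=T'/T$.

Clients with $p_i>c_i$ are always saturated. Whenever we use the following definition, we assume that no remaining client has $p_i=c_i$ and that at least one has $p_i<c_i$.

**Definition 3.2 (Dispersion, Share and Pull).** Let $k_{\min}$ and $k_{\max}$ be the extreme positive net costs in $\mathcal N$. The *dispersion* is $\kappa=k_{\max}/k_{\min}$. The *share* and *pull* of the request are

$$\rho=\frac1T\sum_{i\in\mathcal R}y_i,\qquad g=\frac{\big\|\sum_{i\in\mathcal R}y_i(\mu_i-m)\big\|}{T\sqrt{k_{\min}T}}.$$

Write $q=1-\rho$. If nobody reacted, the retention would be $q$, and the aggregate would move by $g/q$ times the smallest radius. The cascade is the additional loss $q-s$.

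## 4 Quantifying Cascade Effects

### 4.1 Who Withdraws

**Proposition 4.1 (Withdrawing Clients Are Better Served).** *If a remaining client reduces its contribution, then $d_i'\le s\,d_i$.*

*Remark.* Whenever volume falls, every client who withdraws has seen its loss fall at least proportionally. A client harmed by the cascade never reduces its contribution.

### 4.2 The Cascade Law

For $0\le s<1$ and $\delta>0$, let

$$a(\delta)=\frac{\delta^2+1-s}{2\delta},\qquad b(\delta)=\min\Big\{\sqrt\kappa,\ \frac{\delta^2+\kappa(1-s)}{2\delta}\Big\},$$

$$f(\delta)=s\delta+q\,a(\delta)-s\,b(\delta),\qquad \Gamma_{\kappa,\rho}(s)=\min_{1-\sqrt s\,\le\,\delta\,\le\,\sqrt{1-s}}f(\delta).\tag{4}$$

The next theorem identifies $\Gamma$ as the pull needed to reduce retention to $s$.

**Theorem 4.2 (Cascade Law).** *Let $\kappa\ge1$ and $0<s<1-\rho$.*

1. *If a request with share $\rho$ and pull $g$ leads to retention $s$ under dispersion at most $\kappa$, then $g\ge\Gamma_{\kappa,\rho}(s)$.*
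2. *Conversely, let $\rho>0$, $g\ge0$ and $g>\Gamma_{\kappa,\rho}(s)$. There is a seven-client instance with dispersion $\kappa$, share $\rho$ and pull at most $g$ in which the largest retention over all equilibria is exactly $s$.*

**Corollary 4.3 (Cascades Need Dispersion and Entry).** *Suppose that $\kappa=1$, or that no remaining client increases its contribution. Then*

$$s\ \ge\ 1-\rho-\frac{g}{\sqrt{1-\rho}}.\tag{5}$$

*Remark.* Under proportional costs, (5) holds with no payments and with any common per-sample price below cost. It also holds at any dispersion if everyone was fully participating before the request.

### 4.3 Vanishing Requests

Take the infimum of the retention over all instances with dispersion at most $\kappa$ and $\rho,g\le\varepsilon$. Let $s^*(\kappa)$ be its limit as $\varepsilon\to0$. Corollary 4.3 gives $s^*(1)=1$.

Let $\sigma_0\approx0.739$ be the real root of $2\sigma^3-\sigma^2+\sigma=1$, and let $\kappa_0=(1+\sigma_0)/\sigma_0^2\approx3.184$.

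**Theorem 4.4 (Exact Surviving Fraction).** *For $\kappa\ge\kappa_0$,*

$$s^*(\kappa)=\frac{2}{\sqrt{4\kappa+9}-1}.$$

*For $1<\kappa\le\kappa_0$, we have $s^*(\kappa)=\sigma^2$, where $\sigma\in(0,1)$ solves $2\kappa\sigma^3+(\kappa-1)\sigma=\kappa+1$. The value is unchanged if the remaining clients always select the equilibrium of largest volume.*

## 5 Strategic Payments under Cascade Risk

### 5.1 Server's Optimal Payment

One might hope that the dangerous prices are ones the server would never choose. They can be its best choice.

**Theorem 5.1 (Optimal Payments Can Create the Cascade).** *For every $\varepsilon>0$ there is a one-dimensional instance with proportional costs and $\hat\lambda_v=\hat\lambda_s=\hat\lambda_q$, together with a client $i_0$ and a scheme $p^\circ$, such that:*

1. *The scheme $p^\circ$ has a unique equilibrium, at which the pull of $i_0$ is at most $\varepsilon$.*
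2. *Take any scheme and equilibrium whose cost (2) is at most that of $p^\circ$. The share of $i_0$ is at most $\varepsilon$, yet every equilibrium after its removal has retention at most $\varepsilon$.*
3. *Without payments, removing $i_0$ always leaves retention at least $1-\varepsilon$.*

*Remark.* The server can secure the outcome of $p^\circ$ however equilibria are selected. Part 2 therefore covers optimal payments under every selection rule. It also shows that starting from a unique equilibrium is no protection. Payments do raise participation in this instance, but nearly all that they buy is lost at the next small request.

### 5.2 Auditing a Request

The law is a worst-case bound, so a server may try to compute a better guarantee for its own instance. The input consists of rational weights, net costs, the Gram matrix of the embeddings, the current equilibrium and the request.

**Theorem 5.2 (The Law Is the Hardness Threshold).** *Fix a rational $\kappa>1$ and $0<\varepsilon<1-s^*(\kappa)$. For instances with dispersion $\kappa$, share at most $\varepsilon$ and pull zero, it is NP-hard to distinguish between the following cases:*

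- *some equilibrium after the request has retention at least $1$;*
- *every equilibrium after the request has retention at most $s^*(\kappa)+\varepsilon$.*

*Remark.* For small requests, Theorem 4.4 guarantees retention of nearly $s^*(\kappa)$ without any computation. Unless P = NP, no efficient audit can always certify more, even when an equilibrium with no loss exists.

### 5.3 Indexed Payments

Assume proportional costs, and let $\bar k$ be the common net cost at price zero. Starting from any scheme $p\ge0$ and equilibrium of volume $T$, let the server post the prices $pT/T'$ whenever the volume is $T'$. A *rest point* is a profile $y'$ that is an equilibrium at the prices posted for its own volume. Let $\bar g$ be the pull computed with $\bar k$ in place of $k_{\min}$, so that $\bar g\le g$.

**Theorem 5.3 (Indexing Prevents Cascades).** *If the remaining embeddings are not all equal, a rest point exists. Every rest point satisfies (5) with $\bar g$ in place of $g$, whatever the dispersion.*

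*Remark.* The rule uses no embeddings, and it leaves the prices at the original equilibrium unchanged. Rest points treat posted prices as given. If clients anticipate their effect on prices, the server can instead pay each client the integral of its posted price along its own contribution. This gives the same equilibrium conditions whenever at least two clients participate.

## 6 Numerical Illustration

Suppose that costs are proportional and that each client is reimbursed a fraction of its cost between zero and a given cap. The table evaluates Theorem 4.4.

| Reimbursement cap | 0% | 20% | 50% | 75% | 90% | 99% |
|---|---|---|---|---|---|---|
| $\kappa$ | 1 | 1.25 | 2 | 4 | 10 | 100 |
| $s^*(\kappa)$ | 1 | 0.867 | 0.668 | 1/2 | 1/3 | 0.104 |

The limiting instance for $\kappa=4$ shows the mechanism. A very light, distant client adds $(-3/4,0)$ to $\sum_iy_i\mu_i$. Two subsidized clients at $(3/4,\pm\sqrt7/4)$, with net cost $1$, supply volume $1$ and hold the aggregate at the origin. An unpaid client at $(2,0)$, with net cost $4$ and weight $1/2$, is just indifferent about entering.

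A tiny removal brings this client in. The aggregate moves to $(1/2,0)$, the losses of the subsidized clients halve, and both leave. Half of the volume remains.

## 7 Conclusion

In the game of [1], a negligible request can force a cascade only when net costs differ, and their dispersion determines its worst-case size exactly. Optimal payments can create this risk, and it is NP-hard to audit, but price indexing removes it under proportional costs. These are worst-case results for the utilities (1), under which a client who stops contributing still receives the model. How close trained systems come to the extremal instances is an empirical question that we have not studied.

## References

[1] J. Shao, T. Lin, X. Zhang, Q. Yang, B. Luo. Beyond Right to be Forgotten: Managing Heterogeneity Side Effects Through Strategic Incentives. arXiv:2410.15045.

[2] N. Ding, E. Wei, R. Berry. Strategic Data Revocation in Federated Unlearning. arXiv:2312.01235.

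[3] N. Ding, Z. Sun, E. Wei, R. Berry. Incentivized Federated Learning and Unlearning. arXiv:2308.12502.

[4] S. Hu, D. D. Ngo, S. Zheng, V. Smith, Z. S. Wu. Federated Learning as a Network Effects Game. arXiv:2302.08533.

[5] D. Kim, H. Choi, M. J. A. Rasool, G. Oh. Gaming and Cooperation in Federated Learning: What Can Happen and How to Monitor It. arXiv:2509.02391.

[6] M. Osborne, J. Rosenthal, M. Turner. Meetings with Costly Participation. *American Economic Review*, 2000.

[7] J. Duggan, J. Gao. Lobbying as a Multidimensional Tug of War. *Social Choice and Welfare*, 2020.

[8] D. Tax, R. Duin. Support Vector Data Description. *Machine Learning*, 2004.

[9] M. Granovetter. Threshold Models of Collective Behavior. *American Journal of Sociology*, 1978.

[10] B. Adsul, J. Garg, R. Mehta, M. Sohoni, B. von Stengel. Fast Algorithms for Rank-1 Bimatrix Games. *Operations Research*, 2021.

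[11] Y. Disser, M. Skutella. The Simplex Algorithm Is NP-Mighty. *SODA*, 2015.

[12] P. Bartlett, V. Maiorov, R. Meir. Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks. *Neural Computation*, 1998.

[13] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The Complexity of Computing KKT Solutions of Quadratic Programs. *STOC*, 2024.

---

## A Proofs for Lemma 3.1 and Proposition 4.1

**Lemma 3.1.** We have $d_i=\|\sum_{j\ne i}y_j(\mu_j-\mu_i)\|^2/T^2$, and the numerator does not depend on $y_i$. Hence $U_i$ is concave in $y_i$, with derivative $2\hat\lambda_q(d_i/T-k_i)$. This gives (3).

For existence, let $Y$ be the compact convex set of profiles with $T\ge\epsilon$, where $0<\epsilon<\min_i\alpha_i$. Put $\Phi_i(y)=d_i-k_iT$. By Brouwer's theorem, $y\mapsto\mathrm{proj}_Y(y+\Phi(y))$ has a fixed point $y$. This point maximizes $\langle\Phi(y),\cdot\rangle$ on $Y$.

If $T=\epsilon$, every coordinate can be increased, so $d_i\le k_i\epsilon$ for all $i$. This is impossible for small $\epsilon$, since two embeddings differ. So the constraint $T\ge\epsilon$ is slack, and (3) holds. ∎

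**Proposition 4.1.** If $y_i'<y_i$, then $y_i>0$ and $y_i'<\alpha_i$. By (3), $d_i'\le k_iT'=sk_iT\le sd_i$. ∎

## B Proofs for Theorem 4.2 and Corollary 4.3

### B.1 The bound

Translate and rescale so that $m=0$, $T=1$ and $k_{\min}=1$. Let $G=\sum_{\mathcal R}y_i\mu_i$, so that $\|G\|=g$, and let $\delta=\|m'\|$.

Call a remaining client a *leaver* if $y_i'<y_i$ and a *joiner* if $y_i'>y_i$. Both kinds have $k_i\in[1,\kappa]$. If the joiners add $J\in[0,s]$ in total, the leavers withdraw $q-s+J>0$.

By (3), a leaver satisfies $\|\mu_i\|^2\ge k_i$ and $\|\mu_i-m'\|^2\le sk_i$. A joiner satisfies the reverse inequalities. Since a leaver exists, the triangle inequality gives $\delta\ge1-\sqrt s$. With $e=m'/\delta$,

$$2\delta\langle\mu_i,e\rangle=\delta^2+\|\mu_i\|^2-\|\mu_i-m'\|^2.$$

So $\langle\mu_i,e\rangle\ge a(\delta)$ for leavers. For joiners, this identity and $\|\mu_i\|\le\sqrt\kappa$ give $\langle\mu_i,e\rangle\le b(\delta)$. Projecting $sm'=-G+\sum_{\mathcal N}(y_i'-y_i)\mu_i$ onto $e$ yields

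$$g\ \ge\ s\delta+(q-s)\,a(\delta)-J\big(b(\delta)-a(\delta)\big).\tag{6}$$

For $\delta\ge\sqrt{1-s}$, the function $a$ is increasing and

$$b-a=\min\Big\{\sqrt\kappa-a,\ \frac{(\kappa-1)(1-s)}{2\delta}\Big\}$$

is nonincreasing. The right side of (6) is therefore increasing there, and we may assume $\delta\le\sqrt{1-s}$. On $[1-\sqrt s,\sqrt{1-s}]$, the function $a$ decreases from the value $1$, so $b\ge a$. Using $J\le s$ gives $g\ge f(\delta)$. This proves part 1.

If $\kappa=1$ or $J=0$, the last term of (6) can be dropped. By AM–GM,

$$g\ge\frac{(q+s)\delta}{2}+\frac{(q-s)(1-s)}{2\delta}\ge\sqrt{(q^2-s^2)(1-s)}\ge(q-s)\sqrt q .$$

This proves Corollary 4.3, which is trivial when $s\ge q$. ∎

### B.2 The extremal instances

Fix $0<s<q<1$ and $\delta\in[1-\sqrt s,\sqrt{1-s})$. Put $a=a(\delta)$, so that $\delta<a\le1$. Choose $b\in[a,b(\delta)]$ and $\eta\in(0,s)$, and set

$$F=(s-\eta)b-s\delta,\qquad g_0=(q-\eta)a-F=s\delta+qa-sb+\eta(b-a).$$

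Since $s(a-\delta)-\eta\sqrt\kappa\le F\le\sqrt\kappa$, we can take $\eta$ small enough, depending only on $\kappa,s,\delta$, that

$$F/\eta>3+(\sqrt\kappa+1)/s .$$

With orthonormal vectors $e_1,\dots,e_4$, the clients are:

| Clients | Embedding | Weight of each | Net cost |
|---|---|---|---|
| anchor | $-(F/\eta)e_1$ | $\eta$ | $1$ |
| near pair | $ae_1\pm\sqrt{1-a^2}\,e_2$ | $2$ | $1$ |
| far pair | $be_1\pm\sqrt{\kappa-b^2}\,e_3$ | $(s-\eta)/2$ | $\kappa$ |
| removed pair | $-(g_0/\rho)e_1\pm e_4$ | $\rho/2$ | $1$ |

*Before the request,* saturate the anchor and the removed pair, let each near client contribute $(q-\eta)/2$, and let the far pair abstain. Then $T=1$, $m=0$, and (3) holds. The share is $\rho$ and the pull is $|g_0|$.

*After the request,* saturate the anchor and the far pair, and let the near pair abstain. Then $T'=s$ and $m'=\delta e_1$. The near loss is $1-2a\delta+\delta^2=s$, and the far loss is $\kappa-2b\delta+\delta^2\ge\kappa s$. So this is an equilibrium.

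It remains to exclude larger equilibria. For use in Appendix E, we also allow *auxiliary pairs* at $ae_1\pm\sqrt{1-a^2}\,e_2+v$, where $v\perp e_2,e_3,e_4$ and $\langle v,e_1\rangle\le0$. The two members of a pair have the same weight and net cost. We require $\sum\alpha_i\le1$ and $\sum\alpha_i\|v_i\|\le1/2$ over the auxiliary clients. We drop primes in the following lemma.

**Lemma B.1.** *Let $\kappa>1$ and $g_0\ge0$. Consider an equilibrium after the request with $T>s$ in which a near client participates. Then $m=ue_1+w$ with $w\perp e_1,\dots,e_4$. Let $\zeta=\|w\|^2$, let $\phi=-\sum_{\rm aux}y_i\langle v_i,e_1\rangle$, and let $I$ be the unused weight of the far pair. The anchor is saturated, and*

$$T=1-2au+u^2+\zeta,\tag{7}$$

$$T(a-u)=s(a-\delta)+I(b-a)+\phi\ \le\ qa-g_0+\phi.\tag{8}$$

*Moreover, either $u\le2\zeta/\delta$ or $T\le s+\zeta+4\zeta/\delta+2\phi/s$.*

*Proof.* Suppose $\langle m,e_2\rangle>0$. In each pair separated along $e_2$, the member on the positive side is strictly closer to $m$. By (3), it contributes no more than its twin. This gives $\langle m,e_2\rangle\le0$, a contradiction. The same argument applies to $-e_2$ and $\pm e_3$.

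We have $u\ge-(F+1)/s$ and $T\le6$. So the anchor is at distance more than $3>\sqrt T$ from $m$ and is saturated. Summing $y_i(a-\langle\mu_i,e_1\rangle)$ gives (8), with equality on the right when $I=s-\eta$. In particular, $0<T(a-u)\le3/2$. Also $T\|w\|\le1/2$.

If a near client were saturated, then $T\ge2$, and its loss would be

$$1-a^2+(a-u)^2+\zeta\le1+\tfrac9{16}+\tfrac1{16}<T,$$

contradicting (3). So its loss equals $T$, which is (7).

Now assume $u>2\zeta/\delta$. If $I=0$, then (8) gives $u\ge\delta-\phi/s$. If $I>0$, then $\kappa-2bu+u^2+\zeta\le\kappa T$. By (7), this reads

$$2(\kappa a-b)u\le(\kappa-1)(u^2+\zeta).$$

The definitions of $a(\delta)$ and $b(\delta)$ give $2(\kappa a-b)\ge(\kappa-1)\delta$. Hence $u(\delta-u)\le\zeta$, which forces $u>\delta/2$ and then $u\ge\delta-2\zeta/\delta$.

On $[0,a]$, the function $1-2au+u^2$ is decreasing and 2-Lipschitz, and it equals $s$ at $\delta$. The bound on $T$ now follows from (7). ∎

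**Proof of Theorem 4.2, part 2.** Choose $\delta$ as above with $f(\delta)<g$. The quantity $g_0$ is positive at $b=a$. For small $\eta$, it is less than $g$ at $b=b(\delta)$. So some $b$ gives $0\le g_0\le g$.

Suppose an equilibrium after the request has volume $T>s$. Then a near client participates. If $\kappa>1$, Lemma B.1 with $\zeta=\phi=0$ gives $u\le0$. Then (7) gives $T\ge1$, and (8) gives $a\le qa$, a contradiction. If $\kappa=1$, Corollary 4.3 applied to an empty request shows that all equilibria have the same volume. ∎

## C Proof for Theorem 4.4

Let $q=1$, $0<s<1$ and $\sigma=\sqrt s$. Put

$$\beta(\delta)=\delta+\frac{a(\delta)}s=\frac{(1+2s)\delta^2+1-s}{2s\delta}.$$

Then $f(\delta)\le0$ if and only if $b(\delta)\ge\beta$. This is equivalent to $\kappa\ge\max\{K_1,K_2\}$, where

$$K_1=\beta^2,\qquad K_2=\frac{2\delta\beta-\delta^2}{1-s}=\frac1s+\frac{(1+s)\delta^2}{s(1-s)}.$$

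The function $K_2$ increases in $\delta$. The function $K_1$ decreases to its minimum at $\delta_1=\sqrt{(1-s)/(1+2s)}$, where $\delta_1/\beta=s/(1+2s)$. Since

$$(1-s)(K_1-K_2)=(\beta-\delta)^2-s\beta^2,$$

we have $K_1\ge K_2$ exactly when the increasing function $\delta/\beta$ is at most $1-\sigma$.

Let $K(s)$ be the minimum of $\max\{K_1,K_2\}$. There are two cases.

- If $s/(1+2s)\le1-\sigma$, that is, if $\sigma\le\sigma_0$, the minimum is at $\delta_1$. Then $K(s)=(1-s)(1+2s)/s^2$.
- Otherwise it is at the crossing point $\delta_2=(1-\sigma)\beta(\delta_2)<\delta_1$. Substituting into $K_1=K_2$ gives $K(s)=(1+\sigma)/(2\sigma^3+\sigma-1)$.

Both minimizers lie in the interval of (4). Indeed, $\delta_1\le\sqrt{1-s}$, and $\delta_1\ge1-\sigma$ reduces to $\sigma(1-\sigma+\sigma^2)\ge0$. Also $\delta_2>1-\sigma$, because $\beta(\delta_2)^2=K_2>1$.

Hence $\Gamma_{\kappa,0}(s)\le0$ if and only if $\kappa\ge K(s)$. Since $b(\delta)$ strictly increases in $\kappa$, we have $\Gamma_{\kappa,0}(s)<0$ when $\kappa>K(s)$. The function $K$ decreases continuously and strictly from $\infty$ to $1$. The solution $\bar s$ of $K(\bar s)=\kappa$ is the value stated in the theorem.

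The function $\Gamma_{\kappa,\rho}(s)$ is continuous in $(\rho,s)$ for $0\le s<1$. It is positive when $\rho=0$ and $0\le s<\bar s$. By part 1 of Theorem 4.2, retentions cannot converge to a value below $\bar s$ as $\rho,g\to0$.

Conversely, for $\bar s<s<1-\rho$ we have $\Gamma_{\kappa,\rho}(s)\le\Gamma_{\kappa,0}(s)<0$. Part 2 then gives instances with zero pull, arbitrarily small share and largest retention $s$. ∎

## D Proof for Theorem 5.1

**The instance.** Take an integer $M\ge16$, and put $n=M^2$, $\bar k=(M+1)^2$ and $L=2n\bar k$. Let all three $\hat\lambda$'s equal $1/2$, and let $c_i=\bar k\alpha_i$. Every scheme then has $k_i\le\bar k$. The clients lie on a line:

- a *center* at $0$, with weight $2$;
- two *anchors* at $-L$, with weights $(1-1/M)/L$ and $1/(ML)$, the second being $i_0$;
- *rivals* $j=1,\dots,n-2$ at $M\theta_j$, with weights $1/(nM\theta_j)$, where $\theta_j=(j/n)^{1/3}$.

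The clients other than the center weigh at most $1/L+3/(2M)\le2/M$ in total.

The previous request removed a client at $-L$ whose weight equals that of all present clients together. Hence $\mu_{\rm re}<0$ and $\mu_{\rm old}<-L/2$. Write $z=-m$. Up to a constant, the server's cost is $z^2-2\tau z+\sum_ip_ix_i$ for some $\tau\ge L/4$.

**Facts about every equilibrium.** These hold for any scheme, before or after the removal. Every profile has $|z|T\le1$ and $T\le3$.

The anchors are saturated. Otherwise $|m+L|\le2(M+1)$, so $m^2>3\bar k$. The center is then saturated, which gives $|m|\le1/2$, a contradiction. Thus $zT=W-\sum_jx_j/n$, where the sum is over rivals, $W=1$ before the removal, and $W=1-1/M$ after it.

An unsaturated rival satisfies

$$M\theta_j+z\le(M+1)\sqrt T.\tag{9}$$

If all unsaturated rivals have $\theta_j\le\theta$, there are at most $n\theta^3$ of them, and so

$$zT\le W-1+2/n+\theta^3.\tag{10}$$

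Finally, $T\ge1/(2M)$. Otherwise the center is unsaturated, so $|z|\le(M+1)\sqrt T$. Then (9) gives $\theta_j<1/2$ for all unsaturated rivals. At least $n/2$ rivals are therefore saturated, and each weighs at least $1/(nM)$, a contradiction.

**Part 1.** Let $p^\circ$ pay only the center, reducing its net cost to $1$. The center cannot be saturated, since then $z^2\le1/4<T$. So $|z|\le\sqrt T$, and by (3) a participating rival has $\theta_j\ge\sqrt T$.

If $j$ is the first participating rival, then $zT\ge(j+1)/n>T^{3/2}$, a contradiction. So no rival participates, $zT=1$, and $T\ge1$. The center must then participate, which gives $z^2=T$ and hence $z=T=1$. The equilibrium is unique, and the pull of $i_0$ is at most $1/M$.

**Part 2.** The cost of $p^\circ$ is at most $\bar k-2\tau$. Any outcome that is at least as good has $z\ge1-\bar k/(2\tau)\ge1-1/n$. Then $T\le1/z<2$, so the center is unsaturated. Its net cost is therefore at least

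$$z^2/T\ge z^3\ge1-3/n.$$

Also $T\ge1/4$. Otherwise $\sqrt T<z$, and (9) and (10) give $z\le2/(nT)+\sqrt T\le4/M+1/2\le3/4$. In particular, the share of $i_0$ is at most $4/(ML)$.

Now remove $i_0$. If the center abstains, then $T'\le2/M$. Otherwise $|z'|\ge(1-3/n)\sqrt{T'}$, so $T'^{3/2}\le2|z'|T'\le2$.

Suppose $z'>0$. By (9), unsaturated rivals have $\theta_j\le(1+\frac3{nM})\sqrt{T'}$. Then (10) gives

$$(1-3/n)\,T'^{3/2}\le-1/M+2/n+(1+1/n)\,T'^{3/2}.$$

This implies $1/M\le10/n$, which is false. Hence $z'<0$, so $|z'|T'\le1/M$ and $T'\le(2/M)^{2/3}$. In all cases the retention is at most $4(2/M)^{2/3}$.

**Part 3.** Without payments, $\kappa=1$. From $T\ge1/(2M)$ and $|m|\le L$ we get $\rho\le2/L$ and

$$g\le\frac{(2/M)(2M)^{3/2}}{M+1}=O(M^{-1/2}).$$

Corollary 4.3 gives retention at least $1-O(M^{-1/2})$. Taking $M$ large proves all three parts. ∎

## E Proof for Theorem 5.2

We reduce from 3-SAT. We may assume that the all-true assignment is not satisfying. The plan is to place the instance of Appendix B.2 just past its tipping point, and to add light clients who can rescue it exactly when the formula is satisfiable.

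**1) A circuit with one real input.** Let $\mathrm{clip}(x)$ be the median of $x$, $0$ and $1$. For a formula with $n$ variables and an input $z_1$, define

$$X_i=\mathrm{clip}\Big(2^{n+1}z_1-2^n-\sum_{j<i}2^{n-j}X_j-2^{n-i}+1\Big).$$

If $z_1=\frac12+\sum_i\chi_i2^{-i-1}$ with $\chi\in\{0,1\}^n$, then $X=\chi$.

Give the two literals of variable $i$ the values $\mathrm{clip}(2X_i-1)$ and $\mathrm{clip}(1-2X_i)$. At most one of them is positive. Give each clause the value $\mathrm{clip}(1-\text{sum of its literals})$, and output $\mathrm{clip}(1-\text{sum of the clause values})$.

If the formula is satisfiable, the output is $1$ for some $z_1\in[1/2,1]$. Otherwise, for every real $z_1$ some clause has all its literals equal to zero, and the output is $0$.

List the gates as $z_j=\mathrm{clip}\,\ell_j(z_1,\dots,z_{j-1})$ for $j=2,\dots,r$, with each $\ell_j$ affine and output $z_r$. Let the integer $Q\ge1$ bound the sum of the absolute coefficients of each $\ell_j$, and put $\Lambda=(Q+1)^r$. By induction, an error of at most $\xi$ at every gate changes the output by at most $\Lambda\xi$. Let $z^0\in[0,1]^r$ be the exact evaluation at $z_1=1$. It encodes the all-true assignment, so $z^0_r=0$.

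**2) The instance.** By Appendix C, we can fix rationals $s\in(s^*,s^*+\varepsilon/2)$, $\delta$ and $\eta$, admissible in Appendix B.2, such that $g_0<0$ at $q=1$ and $b=b(\delta)$. They do not depend on the formula.

Let $t>0$ be small and rational, and put $\rho=t^4$. Choose the rational $b\in(a,b(\delta))$ for which $g_0=0$. Below, $O(\cdot)$ and $\Theta(\cdot)$ hide factors that are independent of $t$ and at most $2^{\rm poly}$ in the formula size. So a value of $t$ with polynomially many bits is small enough.

Add $r$ new coordinates $w$. For $m=ue_1+w$ and a number $T$, put

$$z=z^0+t^{-5}w,\qquad \xi=t^{-4}|T-1|,\qquad \Omega=z_r-\tfrac12+t^{-4}\big(au-\Lambda(T-1)\big).$$

With $D_\theta(x)=(|x|-\theta)_+$ and $\lambda_j=3+Q\sum_{i>j}\lambda_i$, define

$$\Psi=\lambda_1\big[2D_{6\Lambda\xi}(z_1-1)+D_\xi(z_1)\big]+\sum_{j=2}^r\lambda_j\big[D_\xi(z_j-\ell_j)+D_\xi(z_j)+D_\xi(z_j-1)\big]+\Omega_+ .$$

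For $c>0$, the term $D_{c\xi}(x)$ differs by a function of $T$ alone from

$$\big(x-ct^{-4}(T-1)\big)_++\big(-x-ct^{-4}(T-1)\big)_+ .$$

So, up to a function of $T$, the quantity $t^7\Psi$ is a sum of hinges

$$\lambda\big(\beta-\langle A,m-ae_1\rangle-hT\big)_+,$$

where $\lambda=\Theta(t^7)$, $\|A\|=\Theta(t^{-5})$, $\langle A,e_1\rangle\le0$, and $\beta,h=\Theta(t^{-4})$ are positive.

For each hinge put $\nu=2\beta/\|A\|^2=\Theta(t^6)$. Add an auxiliary pair with offset $v=\nu A$, net cost $1+2\nu h$ and total weight $\lambda/\nu$. Offsets and weights are $O(t)$, and net costs are $1+O(t^2)$. So the dispersion is still $\kappa$, and Lemma B.1 applies.

Only the hinge $\Omega_+$ contributes to $\phi$. Hence $0\le\phi\le at^3$, with $\phi=at^3$ when its pair is saturated. The Gram matrix is rational.

**3) Equilibria as minimizers.** Suppose (7) holds. Then an auxiliary client has

$$d_i-k_iT=2\nu\big(\beta-\langle A,m-ae_1\rangle-hT\big).$$

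Ignoring the $e_2$ and $e_3$ components, a pair using a fraction $x$ of its weight adds $x\lambda A$ to

$$\sum_iy_i(\mu_i-ae_1)=T(m-ae_1).$$

Condition (3) says that this vector is minus a subgradient of the pair's hinge. The far pair behaves in the same way, since its members have $d_i-\kappa T=(\kappa-1)(1-T)-2(b-a)u$. The saturated anchor adds $-qae_1$, and the near pair adds nothing.

Therefore every equilibrium covered by Lemma B.1 minimizes the strongly convex function

$$E_T(u,w)=\tfrac T2\big((u-a)^2+\|w\|^2\big)+qau+(s-\eta)\Big(\tfrac{(\kappa-1)(1-T)}2-(b-a)u\Big)_++t^7\Psi .$$

Stationarity of $E_T$ in $u$ is (8), so its minimizer always satisfies $0<T(a-u)\le3/2$.

Conversely, suppose $T\in[1,2]$ and the minimizer of $E_T$ satisfies (7). Use its subgradients as participation fractions, equal within each pair. Saturate the anchor, whose distance from $m$ exceeds $\sqrt2$. These clients supply at most $s+O(t)<1$, and the near pair can supply the rest of $T$ in equal parts. The result is an equilibrium after the request.

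**4) Minimizers evaluate the circuit.** Let $0<T\le6$, fix any $u$, and let $w$ minimize $E_T(u,\cdot)$. Equivalently, $z$ minimizes $\frac T2t^3\|z-z^0\|^2+\Psi$.

Suppose $j\ge2$ and $z_j>\mathrm{clip}\,\ell_j+\xi$. Then $z_j$ exceeds two of the numbers $\ell_j,0,1$ by more than $\xi$. Decreasing $z_j$ lowers its own weighted bracket at rate at least $\lambda_j$. It raises the later terms at rate at most $1+Q\sum_{i>j}\lambda_i$. It raises the quadratic term at rate at most $Tt^3\le1$, since $z_j>0$ and $z_j^0\le1$. This contradicts minimality. The opposite deviation is symmetric, so

$$|z_j-\mathrm{clip}\,\ell_j|\le\xi\qquad(j\ge2).$$

The same comparison applies to $z_1$. Its bracket has slope at least $1$ for $z_1>1+\xi$ and at most $-1$ for $z_1<-\xi$, so $-\xi\le z_1\le1+\xi$. Two special cases will be needed:

- If $\xi=0$, the slope is at most $-1$ for all $z_1<1$, so $z_1=1$.
- If $\xi=1/(6\Lambda)$, the slope is at least $1$ for all $z_1>\xi$, so $z_1\le\xi<1/2$.

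All coordinates of $z$ lie in $[-\xi,1+\xi]$, so

$$\zeta\le rt^{10}(1+\xi)^2=O\big(t^{10}+t^2(T-1)^2\big).\tag{11}$$

**5) The equilibrium before the request.** At $T=1$ and $u=0$, step 4 shows that the minimizing $w$ is $0$. There $\Omega=-1/2$. Hence there are auxiliary fractions satisfying (3) with $\sum x\lambda A=0$, and linear programming finds rational ones.

Add these contributions to the initial profile of Appendix B.2, and reduce the near pair's contribution by the same volume. This gives an equilibrium with $T=1$, $m=0$, share $t^4$ and pull zero.

**6) Unsatisfiable formulas.** Suppose an equilibrium after the request has volume $T>s+\varepsilon/2$. Then a near client participates. Since $\zeta=O(t^2)$ and $\phi=O(t^3)$, Lemma B.1 gives $u\le2\zeta/\delta$.

If $u<0$, then (7) gives $T>1$. If $u\ge0$, then (7) gives $|T-1|=O(\zeta)$, and (11) then gives $\zeta=O(t^{10})$. In both cases, $u\le O(t^{10})$ and $T\ge1-O(t^{10})$.

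By steps 1 and 4, $z_r\le\Lambda\xi$. Therefore

$$\Omega\le-\tfrac12+t^{-4}\big(au+2\Lambda(1-T)_+\big)<0,$$

and so $\phi=0$. Now (8) gives $a-O(t^{10})\le qa=a-at^4$, a contradiction. Every equilibrium thus has retention at most $s^*+\varepsilon$.

**7) Satisfiable formulas.** The minimizer of $E_T$ is continuous in $T\in[1,2]$. Along it, put

$$\Delta(T)=1-2au+u^2+\zeta-T.$$

At $T=2$ we have $0<a-u\le3/4$ and $\zeta=O(t^2)$, so $\Delta(2)<0$.

As $T$ runs from $1$ to $1+t^4/(6\Lambda)$, step 4 shows that $z_1$ takes every value in $[1/2,1]$. At some $T_1$ in this range it encodes a satisfying assignment, and there $z_r\ge1-\Lambda\xi$.

We claim that $2au\le1-T_1$ at this point. Suppose not. Since $a<b\le\kappa a$, the argument of the far pair's hinge is then negative. Also $\Omega\ge\frac12-2\Lambda\xi-\xi/2>0$. So (8) gives

$$T_1(a-u)=qa+at^3=a(1+t^3-t^4).$$

But the supposition gives $T_1(a-u)<T_1\big(a+\frac{T_1-1}{2a}\big)=a+O(t^4)$, a contradiction.

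The claim implies $\Delta(T_1)\ge0$. Hence $\Delta$ vanishes at some $T\in[T_1,2)$. By step 3, there is an equilibrium with retention $T\ge1$. ∎

## F Proof for Theorem 5.3

The indexed net costs satisfy

$$k_i'T'=k_iT-\bar k(T-T')\le\bar kT'.$$

The existence proof of Appendix A therefore applies with $\Phi_i=d_i'-k_i'T'$.

Normalize so that $m=0$, $T=1$ and $\bar k=1$. Let $G=\sum_{\mathcal R}y_i\mu_i$, so that $\|G\|=\bar g$, and let $\delta=\|m'\|$. By (3), a leaver has $d_i-d_i'\ge1-s$ and a joiner has $d_i-d_i'\le1-s$, whatever its price. Hence

$$\sum_{i\in\mathcal N}(y_i-y_i')\big(2\langle\mu_i,m'\rangle-\delta^2-(1-s)\big)\ge0.$$

Substituting $\sum_{\mathcal N}(y_i-y_i')=q-s$ and $\sum_{\mathcal N}(y_i-y_i')\mu_i=-G-sm'$ gives

$$(q-s)(1-s)\le2\bar g\delta-(q+s)\delta^2\le\frac{\bar g^2}{q+s}.$$

For $s<q$ this implies $q(q-s)^2\le\bar g^2$, which is (5). ∎
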